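# Lower Bounds and a Nearly Tight Trade-off for Branch-and-Bound in Worst-case Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study branch-and-bound (B&B) for worst-case linear optimization when the right-hand side ranges over an $r$-dimensional ellipsoid. A tree may branch on arbitrary hyperplanes in the dual variables. Each node is bounded by the nonlinear semidefinite relaxation, strengthened by the pairwise products of all linear inequalities valid at that node.

First, for every power of two $r$, we give an instance with $r$ variables and $r^2$ constraints on which every such tree with $N$ leaves overestimates the optimal value by a factor of at least $(r/\log 2N)^{1/4}/\mathrm{polylog}(r)$. No complexity assumption is used. In particular, certifying any constant factor requires $\exp(\Omega(r/\log^5 r))$ leaves.

Second, we show that this trade-off is tight up to polylogarithmic factors for $N\le e^r$. Every instance with polynomially many variables and constraints and a nonempty bounded dual feasible set admits a tree attaining it, when the error is measured by enlarging the ellipsoid.

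*Key words:* worst-case linear optimization; spatial branch-and-bound; semidefinite relaxation; lower bounds.

## 1. Introduction

Finding the worst right-hand side for a linear program is a basic step in two-stage robust optimization (cf. Ben-Tal et al. (2004)) and in stress tests of financial networks (cf. Eisenberg and Noe (2001), Peng and Zhu (2015)). In both settings one needs a certificate that no scenario is much worse than the one found. This paper is about the size of such certificates.

We consider worst-case linear optimization (WCLO) with ellipsoidal uncertainty,

$$(\mathrm{WCLO}_2)\qquad \max_{\|u\|\le1}\ \min\{c^Tx:\ Ax\le Qu+b_0,\ x\ge0\},$$

where $A\in\mathbb R^{m\times n}$, $Q\in\mathbb R^{m\times r}$ and $\|\cdot\|$ is the Euclidean norm.

Luo et al. (2021) proved that $(\mathrm{WCLO}_2)$ is strongly NP-hard and proposed two methods for it. Their SCOBB algorithm is a B&B method with simple node relaxations, and its complexity bound is exponential in $r$. Their SCO-NLSDR algorithm, intended for large $r$, does not branch. It adds disjunctive cuts to the nonlinear semidefinite relaxation (NLSDR) of Peng and Zhu (2015), which was exact on most of their test problems. They asked for effective global algorithms for generic instances. The natural candidate combines the two methods, with a strengthened NLSDR at every node and better branching directions.

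Our goal is to determine how far this combination can go. For instances of size polynomial in $r$, we show that the worst-case error factor of the best tree with at most $N\le e^r$ leaves is

$$\left(\frac{r}{\log 2N}\right)^{1/4}\quad\text{up to polylogarithmic factors in } r. \tag{1}$$

The main result is the lower bound (Theorem 2), and Theorem 3 shows that it is nearly tight. Thus, in the worst case, polynomially many nodes improve on the root by only a polylogarithmic factor. Reaching a factor $r^{1/4-\delta}$, for fixed $0<\delta\le1/4$, requires $\exp(\Omega(r^{4\delta}/\log^5r))$ leaves.

Several kinds of lower bounds have been reported. Knauer et al. (2015) showed that Euclidean norm maximization over a polytope is W[1]-hard in the dimension. Their results are conditional and concern errors tending to zero. For integer programs, Dadush and Tiwari (2020), Dey et al. (2023) and Gläser and Pfetsch (2024) bounded the size of trees with general split disjunctions and linear relaxations. Pitassi and Segerlind (2012) treated tree-like semidefinite Lovász–Schrijver proofs for 0-1 programs, which act on individual variables. Bertsimas et al. (2023) showed that McCormick branching is exponentially slow to improve a semidefinite bound for matrix completion. We know of no published result that allows both arbitrary hyperplanes and semidefinite node relaxations and determines the error as a function of the tree size.

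The form of (1) was suggested by the square-root barrier for certifying sparse recovery (Juditsky and Nemirovski (2011)) and by the related time–quality trade-off of Ding et al. (2021). Our semidefinite solutions are Gram matrices, as in the gap constructions for sparse principal components of Krauthgamer et al. (2015). The difficulty is to make such a solution survive arbitrary branching. Other borrowed tools are credited where they are used.

Section 2 defines the B&B model, and Section 3 describes the hard instances. Section 4 derives the lower bound, and Section 5 gives the matching trees. Section 6 applies the results to the algorithms of Luo et al. (2021), and Section 7 concludes. The proofs are collected in the appendix. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

## 2. The B&B Model

In this section, we specify the node relaxation and the trees. Throughout, we make the following assumption.

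**Assumption 1.** *The set $\mathcal C=\{y\in\mathbb R^m: A^Ty\le c,\ y\le0\}$ is nonempty and bounded.*

By linear duality, the worst-case value over the ball $\|u\|\le\rho$ is

$$v(\rho)=\max_{y\in\mathcal C}\ \rho\|Q^Ty\|+b_0^Ty .$$

The optimal value of $(\mathrm{WCLO}_2)$ is $v(1)$. An upper bound has *error factor at most $\rho$* if it does not exceed $v(\rho)$. When $b_0=0$ we have $v(\rho)=\rho v(1)$, so this is the usual approximation ratio.

### 2.1. The Node Relaxation

For affine functions $f,g$ on $\mathbb R^m$, replacing $yy^T$ by a symmetric matrix $Y$ in the product $fg$ gives

$$\langle f,g\rangle=f(y)g(y)+\nabla f^T(Y-yy^T)\nabla g .$$

For a polytope $P\subseteq\mathcal C$, let

$$\mathcal Y(P)=\{(y,Y):\ y\in P,\ Y\succeq yy^T,\ \langle f,g\rangle\ge0\ \text{ for all affine } f,g \text{ nonnegative on } P\}.$$

This is the semidefinite relaxation with all reformulation-linearization constraints (cf. Anstreicher (2009)). If $P\neq\emptyset$, Farkas' lemma shows that every affine function nonnegative on $P$ is a nonnegative combination of $1$ and the defining inequalities of $P$. It therefore suffices to check $\langle f,g\rangle\ge0$ for pairs of defining inequalities.

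The node bound is

$$U(P)=\sup_{(y,Y)\in\mathcal Y(P)}\ b_0^Ty+\sqrt{(b_0^Ty)^2+\mathrm{Tr}\big((QQ^T-b_0b_0^T)Y\big)}. \tag{2}$$

Points with a negative radicand are ignored, and $U(\emptyset)=-\infty$. The NLSDR has the same objective and a subset of these constraints, so (2) is at least as tight.

### 2.2. The Trees

A *tree* $T$ is a finite binary tree whose root carries $\mathcal C$. An internal node carrying $P$ is labeled with an arbitrary affine function $g$, and its children carry $P\cap\{g\ge0\}$ and $P\cap\{-g\ge0\}$. Pruned and infeasible nodes count as leaves.

Let $U(T)$ be the largest value of $U(P)$ over the leaves. Since $(y,yy^T)\in\mathcal Y(P)$ for $y\in P$, we always have $U(T)\ge v(1)$. We do not restrict the depth, the coefficients, or the effort spent choosing the hyperplanes.

## 3. The Hard Instances

In this section, we construct instances whose objective is a sum of maxima of linear functions, a standard form in robust optimization (cf. Gorissen and den Hertog (2013)).

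A *$(\mu,\gamma)$-system*, with $\mu,\gamma>0$, consists of $m=nr$ vectors $a_j\in\mathbb R^r$, indexed by $j=(t,i)\in[n]\times[r]$, such that:

- **(A1)** each *block* $a_{t1},\dots,a_{tr}$ is an orthonormal basis;
- **(A2)** $a_j^Ta_{j'}\ge-\mu$ for all $j,j'$;
- **(A3)** $\sum_t\max_i|a_{ti}^Tu|\le n\gamma/\sqrt r$ for every unit vector $u$.

The associated instance of $(\mathrm{WCLO}_2)$ is

$$\max_{\|u\|\le1}\ \min\Big\{\sum_{t=1}^n x_t:\ x_t\ge a_{ti}^Tu\ \text{ for all } t,i,\ \ x\ge0\Big\}. \tag{3}$$

Here $b_0=0$ and $Q^Ty=-\sum_jy_ja_j$. The dual feasible set is a product of simplices,

$$\mathcal C=\{y\le0:\ s_t(y)\ge0,\ t\in[n]\},\qquad s_t(y):=1+\sum_iy_{ti}.$$

By (A3), $0<v(1)\le n\gamma/\sqrt r$.

**Proposition 1.** *Let $r\ge2$ be a power of two.*

*(i) There is a system with $n=r$, $\mu=3\sqrt{(\log r)/r}$ and $\gamma=4\sqrt{\log(15r)}$.*

*(ii) For every integer $q\ge2$, there is an explicit system with $n=r^{q-1}$, $\mu=(2q-2)/\sqrt r$ and $\gamma=\sqrt{2q}\,r^{1/(2q)}$.*

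*In both systems all coordinates equal $\pm1/\sqrt r$.*

The first system consists of randomly signed Hadamard bases, and the second is the classical dual BCH code. Multiplying $Q$ by $\sqrt r$ changes no error factor and puts all the data of (3) in $\{0,\pm1\}$.

## 4. A Lower Bound on the Size of B&B Trees

In this section, we fix an instance (3) and a tree with $N$ leaves, and we find a leaf with a large bound. The construction uses an integer $k$.

**Assumption 2.** *We have $r\ge512$, $\mu\log r\le1/16$, and*

$$8\log(2N)\le k\le\min\{n,\ r/(4096\log r)\}.$$

### 4.1. Selecting a Leaf

The usual approach puts a distribution on $\mathcal C$ and argues that every cell of large probability has a weak bound. That claim is false here. By averaging over rotations, at least half of any such distribution has $Q^Ty$ in some rotated cube of side $O(\sqrt{(\log r)/r})\,v(1)$. On that cell, (2) is only $O(\sqrt{\log r})\,v(1)$. We instead use points outside $\mathcal C$ that are feasible on average.

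A *selection* $\omega$ consists of a set $J$ of $k$ blocks and one index in each of these blocks. Let $\chi(\omega)\in\{0,1\}^m$ be its indicator vector, and put

$$y^\omega=-\frac nk\,\chi(\omega).$$

Let $\mathbb P$ be the uniform distribution on selections. The slack $s_t(y^\omega)=1-\frac nk\mathbf 1[t\in J]$ has mean zero under $\mathbb P$. For a distribution $\nu$ on selections, call an affine function $f$ *$\nu$-nonnegative* if $f(y^\omega)\ge0$ on the support of $\nu$.

**Lemma 1.** *There are a leaf $P$ and a distribution $\nu\le N\,\mathbb P$ such that, with $\bar y=\mathbb E_\nu\, y^\omega$:*

*(i) $s_t(\bar y)=0$ for all $t$;*

*(ii) for every defining inequality $f\ge0$ of $P$, some function $\tilde f=f+\sum_t\lambda_ts_t$, with $\lambda\in\mathbb R^n$, is $\nu$-nonnegative.*

The proof tilts each branching hyperplane, without moving it inside the subspace $\{s=0\}$, until both sides have their barycenters in that subspace. Bisections that preserve averages are familiar from localization arguments (cf. Lovász and Simonovits (1993)). This is the only step that uses the tree structure.

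From now on, $P$, $\nu$ and $\bar y$ are those of Lemma 1. We next discard outliers and split the remainder into weakly dependent pieces. We write $\mathrm{KL}$ for relative entropy, $\sigma_t$ for the marginal of a distribution $\sigma$ on block $t$, and $\mathrm{unif}$ for a uniform distribution.

**Lemma 2.** *There is a subset $G$ of the support of $\nu$ with $\nu(G)\ge1/2$ such that $f(y^\omega)\le2(m+1)f(\bar y)$ for all $\omega\in G$ and all $\nu$-nonnegative $f$.*

**Lemma 3.** *The distribution $\nu(\cdot\mid G)$ is a finite mixture $\sum_\alpha p_\alpha\nu_\alpha$, where the set $J=J_\alpha$ is fixed under each $\nu_\alpha$, and:*

*(i) $\sum_\alpha p_\alpha\sum_{t\in J_\alpha}\mathrm{KL}(\nu_{\alpha,t}\,\|\,\mathrm{unif})\le2\log(2N)$;*

*(ii) $\sum_{t\in J_\alpha}\mathrm{KL}(\sigma_t\|\nu_{\alpha,t})\le2\,\mathrm{KL}(\sigma\|\nu_\alpha)$ for every distribution $\sigma$ on the support of $\nu_\alpha$.*

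Property (ii) is the entropic independence of Anari et al. (2022). Decompositions in the same spirit appear in Austin (2020) and Eldan (2020).

### 4.2. Constructing a Feasible Point of the Relaxation

Let $\pi^\alpha=\mathbb E_{\nu_\alpha}\chi$ and $L_\alpha=\{j\in J_\alpha\times[r]:\pi^\alpha_j\le8/r\}$. For affine $f$, define

$$Z_\alpha(\omega)=\sum_{j\in L_\alpha}\big(\chi_j(\omega)-\pi_j^\alpha\big)a_j,\qquad \psi(f)=\sum_\alpha p_\alpha\,\mathbb E_{\nu_\alpha}\big[f(y^\omega)Z_\alpha(\omega)\big]\in\mathbb R^r .$$

The map $\psi$ is linear. Each $Z_\alpha$ has mean zero under $\nu_\alpha$, and $s_t(y^\omega)$ is constant under $\nu_\alpha$. Hence

$$\psi(1)=0,\qquad\psi(s_t)=0\quad\text{for all } t. \tag{4}$$

In particular, $\psi(f)=B\nabla f$ for some $B\in\mathbb R^{r\times m}$. Put

$$\Lambda=\log(m+1),\qquad D=16\mu\Lambda^2+384\,\Lambda^{3/2}\sqrt{k/r}.$$

**Lemma 4.** *Under Assumption 2, $\psi(f)^T\psi(g)\ge-D\,f(\bar y)g(\bar y)$ for all $\nu$-nonnegative $f,g$.*

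**Lemma 5.** *Under Assumption 2, $\mathrm{Tr}(BQ)\ge n/4$.*

Lemma 4 will place the point $(\bar y,\ \bar y\bar y^T+B^TB/D)$ in $\mathcal Y(P)$, and Lemma 5 will make its objective value large.

### 4.3. The Lower Bound

Combining Lemmas 1–5 gives the following result.

**Theorem 1.** *Let $T$ be a tree with $N$ leaves for instance (3), and let Assumption 2 hold. Then*

$$U(T)\ge\frac{v(1)}{4\gamma\sqrt D}.$$

Together with Proposition 1, this yields our main theorem.

**Theorem 2.** *Let $r\ge2$ be a power of two.*

*(i) For the instance of Proposition 1(i), which has $n=r$ and $m=r^2$, every tree $T$ with $N$ leaves satisfies*

$$\frac{U(T)}{v(1)}\ \ge\ c_0\left(\frac{r}{(\log N+\log^2r)\,\log^5r}\right)^{1/4},$$

*where $c_0>0$ is an absolute constant.*

*(ii) For the explicit instance of Proposition 1(ii), which has $m=r^q$, every tree $T$ with $N$ leaves satisfies*

$$\frac{U(T)}{v(1)}\ \ge\ c_q\left(\frac{r^{1-2/q}}{(\log N+\log r)\,\log^3r}\right)^{1/4},$$

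*where $c_q>0$ depends only on $q$.*

## 5. A Matching Branching Scheme

In this section, we show that the powers of $r$ and $\log N$ in Theorem 2(i) cannot be improved for instances of polynomial size. Consider any instance satisfying Assumption 1, with arbitrary $b_0$. Fix an integer $K\ge0$, and put

$$M=m+n+1,\qquad R=\sqrt{8r\log(M+1)},\qquad\theta=\frac1{\sqrt{K+1}},\qquad\rho=\sqrt{2+\theta R}.$$

Define $z(y)=Q^Ty$ and $\tau(y)=(v(\rho)-b_0^Ty)/\rho$. Then $\|z\|\le\tau$ on $\mathcal C$.

**Lemma 6.** *There are unit vectors $u_1,\dots,u_M$ and affine functions $\ell_1,\dots,\ell_M$, nonnegative on $\mathcal C$, such that $z=\sum_i\ell_iu_i$ identically and $\sum_i\ell_i\le R\tau$ on $\mathcal C$.*

This is a dual analogue of the square-root guarantees for affine policies (cf. Bertsimas and Goyal (2012)). We branch along the $u_i$, using the progress argument of the perceptron (cf. Novikoff (1962)).

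**Algorithm 1 (Branch$(P,w,j)$).** The initial call is Branch$(\mathcal C,0,0)$.

**Step 0** Put $g_i=\theta\tau-u_i^T(z-\tau w)$ for $i\in[M]$. If $j=K$, go to Step 2.

**Step 1** For $i=1,\dots,M$: branch on $g_i$, call Branch$(P\cap\{g_i\le0\},\,w+\theta u_i,\,j+1)$, and replace $P$ by $P\cap\{g_i\ge0\}$.

**Step 2** Declare $P$ a leaf.

**Theorem 3.** *Under Assumption 1, Algorithm 1 defines a tree $T$ with at most $(M+1)^K$ leaves and $U(T)\le v(\rho)$. Consequently, for every $N\ge1$, some tree with at most $N$ leaves has error factor at most*

$$\left(2+4\log(m+n+2)\sqrt{\frac r{\log 2N}}\right)^{1/2}.$$

Theorems 2 and 3 establish (1). Theorem 3 concerns the size of the tree only. The construction uses $v(\rho)$, and we make no claim about its running time.

## 6. Application to the SCOBB and SCO-NLSDR Algorithms

In this section, we return to the algorithms of Luo et al. (2021), applied to the instance of Theorem 2(i).

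**Corollary 1.** *Let $\rho>1$. If SCOBB is run with tolerance $\epsilon\le(\rho-1)v(1)$, its final tree has at least*

$$\exp\left(\frac{c_0^4\,r}{\rho^4\log^5r}-\log^2r\right)$$

*leaves. The same holds with any rule for branching on hyperplanes, any heuristic for feasible solutions, and any node bound no smaller than (2), including the NLSDR.*

SCO-NLSDR uses the cuts of Saxena et al. (2010). Given a direction $p$ and a threshold $\eta$, the range of $p^Ty$ over the current relaxation is split at $\eta$. On each part, $p^TYp$ is bounded above by the secant of $(p^Ty)^2$. A cut is a linear inequality in $(y,Y)$ that is valid for both parts of the current relaxation.

**Corollary 2.** *Suppose that any number of such cuts are added at the nodes of a tree with $N$ leaves, and that the cuts along each root-to-leaf path come from at most $S$ distinct pairs $(p,\eta)$. Then Theorem 2(i) holds for the resulting bound, with $\log N+S$ in place of $\log N$.*

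## 7. Conclusions

We have determined, up to polylogarithmic factors, the worst-case accuracy that hyperplane branching with the strengthened NLSDR attains with a given number of leaves on polynomial-size instances of $(\mathrm{WCLO}_2)$. Within this class of methods, the exponential dependence of SCOBB on $r$ cannot be reduced below $\exp(\Omega(r/\log^5r))$, even if a constant error factor is accepted. The result is asymptotic and does not conflict with the good performance reported for $r\le10$.

Our model does not cover higher-order moment relaxations, added optimality conditions, or branching on the entries of $Y$. For disjunctive cuts, Corollary 2 gives only a nearly linear lower bound on the number of disjunctions. Whether exponentially many are needed is left open.

## Appendix. Proofs

### Proof of Proposition 1

(i) Let $H_1,\dots,H_r$ be the columns of a Hadamard matrix. Let $\Xi_1,\dots,\Xi_r$ be independent diagonal matrices of uniform random signs, and put $a_{ti}=\Xi_tH_i/\sqrt r$. Then (A1) holds.

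The inner product of two vectors from different blocks is an average of $r$ independent signs. By Hoeffding's inequality, (A2) fails with probability at most $\frac12r^4e^{-r\mu^2/2}<\frac12$.

Fix a unit vector $u$. The even moments of $\sqrt r\,a_{ti}^Tu$ are at most those of a standard Gaussian, so $\mathbb E\exp(r(a_{ti}^Tu)^2/4)\le\sqrt2$. The variables $W_t=r\max_i(a_{ti}^Tu)^2$ are independent, and $\mathbb Ee^{W_t/4}\le\sqrt2\,r$. Markov's inequality gives

$$\Pr\Big[\sum_tW_t\ge4r\log(15r)\Big]\le(\sqrt2/15)^r\le10^{-r}.$$

The unit sphere has a $\frac12$-net with at most $5^r$ points. By the union bound and Cauchy–Schwarz, with probability at least $1-2^{-r}\ge\frac34$ every net point satisfies

$$\sum_t\max_i|a_{ti}^Tu|\le2\sqrt{r\log(15r)}.$$

The left side is a norm of $u$, so its maximum on the sphere is at most twice its maximum on the net. This gives (A3). Thus (A1)–(A3) hold together with positive probability.

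(ii) Index coordinates by $x\in\mathbb F_r$, and let $\mathrm{tr}:\mathbb F_r\to\mathbb F_2$ be the field trace. For $b\in\mathbb F_r^q$, put

$$a_b(x)=r^{-1/2}(-1)^{\mathrm{tr}(b_1x+b_2x^3+\dots+b_qx^{2q-1})}.$$

A block is obtained by fixing $b_2,\dots,b_q$. Weil's bound states that $|\sum_x(-1)^{\mathrm{tr}f(x)}|\le(d-1)\sqrt r$ for every $f\in\mathbb F_r[x]$ of odd degree $d$ (Lidl and Niederreiter (1997), Theorem 5.38). The case $d=1$ gives (A1), and the general case gives (A2).

For a unit vector $u$, expand $(a_b^Tu)^{2q}$ and average over $b$. A tuple $(x_1,\dots,x_{2q})$ survives exactly when $\sum_lx_l^d=0$ for all odd $d<2q$. In characteristic two, this implies the same equation for all $0\le d<2q$. Since Vandermonde matrices are nonsingular, it holds exactly when every field element occurs an even number of times in the tuple.

The average therefore equals the corresponding moment for independent signs, which is at most $(2q-1)!!\,r^{-q}\le(2q/r)^q$. By Hölder's inequality,

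$$\frac1n\sum_t\max_i|a_{ti}^Tu|\le\Big(\frac1n\sum_j(a_j^Tu)^{2q}\Big)^{1/(2q)}\le r^{1/(2q)}\sqrt{2q/r}.\qquad\square$$

### Proof of Lemma 1

Call a nonnegative measure $\beta$ on selections *balanced* if $\sum_\omega\beta(\omega)s_t(y^\omega)=0$ for all $t$. We assign a balanced measure to every node, starting with $\mathbb P$ at the root.

At a node with measure $\beta$ and branching function $g$, let $\varphi$ solve the linear program

$$\max\Big\{\sum_\omega\beta(\omega)\varphi(\omega)g(y^\omega):\ \sum_\omega\beta(\omega)\varphi(\omega)s_t(y^\omega)=0\ \ (t\in[n]),\ \ -1\le\varphi\le1\Big\}.$$

This program is feasible and bounded. By linear duality, there is $\tilde g=g+\sum_t\lambda_ts_t$ such that $\varphi$ maximizes $\sum_\omega\beta(\omega)\varphi(\omega)\tilde g(y^\omega)$ over the whole box $-1\le\varphi\le1$. Hence $\varphi(\omega)=\operatorname{sign}\tilde g(y^\omega)$ whenever $\beta(\omega)\tilde g(y^\omega)\ne0$.

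Give the child $\{\pm g\ge0\}$ the measure $\beta^\pm=\beta(1\pm\varphi)/2$. Both measures are balanced, and they sum to $\beta$. Moreover, $\pm\tilde g(y^\omega)\ge0$ on the support of $\beta^\pm$, and hence on the supports at all its descendants.

The leaf measures sum to $\mathbb P$, so one of them has mass at least $1/N$. Let $\nu$ be its normalization. Then $\nu\le N\mathbb P$, and balance gives (i). We have shown (ii) for the branching inequalities. The functions $-y_j$ are already $\nu$-nonnegative, and for $f=s_t$ we take $\tilde f=0$. $\square$

### Proof of Lemma 2

The functions $\omega\mapsto f(y^\omega)$, with $f$ affine, form a subspace of $L_1(\nu)$ of dimension $d\le m+1$. By Auerbach's lemma, it has a basis $b_1,\dots,b_d$ of unit vectors in which every coordinate of an element is at most the norm of that element in absolute value.

A $\nu$-nonnegative $f$ has norm $f(\bar y)$. Therefore $f(y^\omega)\le f(\bar y)\sum_l|b_l(\omega)|$ on the support of $\nu$. The sum has mean $d$. By Markov's inequality, the set $G$ on which it is at most $2d$ has probability at least $\frac12$. $\square$

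### Proof of Lemma 3

Since $\nu(\cdot\mid G)\le2N\mathbb P$, its relative entropy with respect to $\mathbb P$ is at most $\log(2N)$. Let $\nu^J$ be its conditional distribution given $J$, viewed as a distribution on $[r]^J$. The chain rule gives

$$\mathbb E_J\,\mathrm{KL}(\nu^J\|\mathrm{unif})\le\log(2N). \tag{5}$$

We decompose each $\nu^J$ separately. For a distribution $\sigma$ on $[r]^J$, put

$$I(\sigma)=\sum_{t\in J}\mathrm{KL}(\sigma_t\|\mathrm{unif}),\qquad\Phi(\sigma)=2\,\mathrm{KL}(\sigma\|\mathrm{unif})-I(\sigma).$$

Subadditivity of entropy gives $I(\sigma)\le\mathrm{KL}(\sigma\|\mathrm{unif})$, so $I\le\Phi$.

The function $\Phi$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite mixture $\nu^J=\sum_\alpha p'_\alpha\nu_\alpha$, with all $p'_\alpha>0$, minimizes $\sum_\alpha p'_\alpha\Phi(\nu_\alpha)$. For this mixture,

$$\sum_\alpha p'_\alpha I(\nu_\alpha)\le\sum_\alpha p'_\alpha\Phi(\nu_\alpha)\le\Phi(\nu^J)\le2\,\mathrm{KL}(\nu^J\|\mathrm{unif}).$$

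Averaging over $J$ and using (5) proves (i).

For (ii), let $\sigma$ be a distribution on the support of $\nu_\alpha$. For small $\varepsilon>0$, we can write $\nu_\alpha=\varepsilon\sigma+(1-\varepsilon)\sigma'$ with $\sigma'$ a distribution. Direct expansion gives

$$\varepsilon\mathrm{KL}(\sigma\|\mathrm{unif})+(1-\varepsilon)\mathrm{KL}(\sigma'\|\mathrm{unif})-\mathrm{KL}(\nu_\alpha\|\mathrm{unif})=\varepsilon\mathrm{KL}(\sigma\|\nu_\alpha)+(1-\varepsilon)\mathrm{KL}(\sigma'\|\nu_\alpha).$$

The last term is $O(\varepsilon^2)$, because relative entropy is at most the $\chi^2$-divergence. The same identity and estimate hold for each marginal. By minimality of the mixture,

$$0\le\varepsilon\Phi(\sigma)+(1-\varepsilon)\Phi(\sigma')-\Phi(\nu_\alpha)=\varepsilon\Big[2\mathrm{KL}(\sigma\|\nu_\alpha)-\sum_t\mathrm{KL}(\sigma_t\|\nu_{\alpha,t})\Big]+O(\varepsilon^2).$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves (ii). $\square$

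### An Auxiliary Estimate

Lemmas 4 and 5 both rest on the next fact. Reweighting a piece moves the mean of $Z_\alpha$ by a *nonnegative* combination of the $a_j$, plus a short vector.

**Lemma A.** *Let $\sigma$ be a distribution on the support of $\nu_\alpha$. Put $\kappa=\mathrm{KL}(\sigma\|\nu_\alpha)$, $\pi=\pi^\alpha$, $\pi'=\mathbb E_\sigma\chi$ and $h_j=(\sqrt{\pi'_j}-\sqrt{\pi_j})^2$. Then*

$$\mathbb E_\sigma Z_\alpha=\sum_{j\in L_\alpha}h_ja_j+\zeta,\qquad\sum_jh_j\le2\kappa,\qquad\|\zeta\|\le8\sqrt{k\kappa/r}.$$

*Proof.* For $t\in J_\alpha$, Jensen's inequality gives

$$\mathrm{KL}(\sigma_t\|\nu_{\alpha,t})\ge-2\log\sum_i\sqrt{\pi_{ti}\pi'_{ti}}\ge2-2\sum_i\sqrt{\pi_{ti}\pi'_{ti}}=\sum_ih_{ti}.$$

Outside these blocks, $h_j=0$. Lemma 3(ii) now gives $\sum_jh_j\le2\kappa$.

We have $\pi'_j-\pi_j=h_j+\delta_j$, where $\delta_j=2\sqrt{\pi_j}(\sqrt{\pi'_j}-\sqrt{\pi_j})$. So the decomposition holds with $\zeta=\sum_{j\in L_\alpha}\delta_ja_j$. On $L_\alpha$ we have $\delta_j^2=4\pi_jh_j\le32h_j/r$. The set $L_\alpha$ meets at most $k$ blocks, and each block is orthonormal. Hence $\|\zeta\|^2\le k\sum_{j\in L_\alpha}\delta_j^2\le64k\kappa/r$. $\square$

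### Proof of Lemma 4

If $f(\bar y)=0$, then $f$ vanishes on the support of $\nu$, and $\psi(f)=0$. The same applies to $g$. By scaling, we may thus assume $f(\bar y)=g(\bar y)=1$.

Let $f_\alpha=\mathbb E_{\nu_\alpha}f(y^\omega)$. Then $\sum_\alpha p_\alpha f_\alpha\le1/\nu(G)\le2$. Pieces with $f_\alpha=0$ contribute nothing to $\psi(f)$. For the others, define the distribution $\sigma^\alpha(\omega)=f(y^\omega)\nu_\alpha(\omega)/f_\alpha$, so that

$$\psi(f)=\sum_\alpha p_\alpha f_\alpha\,\mathbb E_{\sigma^\alpha}Z_\alpha .$$

By Lemma 2, $\kappa_\alpha:=\mathrm{KL}(\sigma^\alpha\|\nu_\alpha)\le\log(2(m+1)/f_\alpha)$. The function $x\log(2(m+1)/x)$ is concave on $[0,\infty)$ and increasing on $[0,2]$. Jensen's inequality and then Cauchy–Schwarz give

$$\sum_\alpha p_\alpha f_\alpha\kappa_\alpha\le2\Lambda,\qquad\sum_\alpha p_\alpha f_\alpha\sqrt{\kappa_\alpha}\le2\sqrt\Lambda .$$

Applying Lemma A to each piece, we obtain

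$$\psi(f)=\sum_j\bar h_ja_j+\bar\zeta,\qquad \bar h\ge0,\qquad\sum_j\bar h_j\le4\Lambda,\qquad\|\bar\zeta\|\le16\sqrt{k\Lambda/r}.$$

The vector $\psi(g)$ has a decomposition with the same bounds. Since the coefficients are nonnegative, (A2) gives

$$\psi(f)^T\psi(g)\ge-16\mu\Lambda^2-128\Lambda^{3/2}\sqrt{k/r}-256\Lambda k/r\ge-D,$$

where the last step uses $k\le r$ and $\Lambda\ge1$. $\square$

### Proof of Lemma 5

The $i$-th column of $BQ$ is the image under $\psi$ of the function $(Q^Ty)_i$. Also, $Q^Ty^\omega=\frac nk\sum_j\chi_j(\omega)a_j$. Hence

$$\mathrm{Tr}(BQ)=\frac nk\sum_\alpha p_\alpha V_\alpha,\qquad V_\alpha:=\sum_ja_j^T\,\mathbb E_{\nu_\alpha}[\chi_jZ_\alpha].$$

Fix $\alpha$ and write $\pi=\pi^\alpha$. For $\pi_j>0$, apply Lemma A to $\sigma=\nu_\alpha(\cdot\mid\chi_j=1)$. Its relative entropy is $\kappa_j=\log(1/\pi_j)$, and $\pi'_j=1$. If $j\in L_\alpha$, then $h_j=(1-\sqrt{\pi_j})^2\ge\frac34$, because $\pi_j\le8/r\le1/64$. By (A2),

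$$a_j^T\,\mathbb E_{\nu_\alpha}[\chi_jZ_\alpha]\ge\pi_j\Big(\tfrac34\mathbf 1[j\in L_\alpha]-2\mu\kappa_j-8\sqrt{k\kappa_j/r}\Big).$$

We have $\sum_j\pi_j=k$. Each block has entropy at most $\log r$, so $\sum_j\pi_j\kappa_j\le k\log r$. Cauchy–Schwarz then gives $\sum_j\pi_j\sqrt{\kappa_j}\le k\sqrt{\log r}$. By Assumption 2,

$$V_\alpha\ge\frac34\sum_{j\in L_\alpha}\pi_j-2\mu k\log r-8k\sqrt{\frac{k\log r}r}\ \ge\ \frac34\sum_{j\in L_\alpha}\pi_j-\frac k4 .$$

It remains to bound the mass outside $L_\alpha$. We have

$$\sum_{t\in J_\alpha}\mathrm{KL}(\nu_{\alpha,t}\|\mathrm{unif})=\sum_{j\in J_\alpha\times[r]}\Big(\pi_j\log(r\pi_j)-\pi_j+\frac1r\Big).$$

Every term on the right is nonnegative. A term with $\pi_j>8/r$ is at least $\pi_j$, since $\log8>2$. By Lemma 3(i), the mass outside $L_\alpha$ is on average at most $2\log(2N)\le k/4$. Therefore $\sum_\alpha p_\alpha V_\alpha\ge\frac9{16}k-\frac14k\ge\frac14k$. $\square$

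### Proof of Theorem 1

Let $\bar Y=\bar y\bar y^T+B^TB/D$, so that $\bar Y\succeq\bar y\bar y^T$. Let $f\ge0$ and $g\ge0$ be defining inequalities of $P$, and take $\tilde f,\tilde g$ from Lemma 1(ii).

By Lemma 1(i), $f(\bar y)=\tilde f(\bar y)\ge0$. Thus $\bar y\in P$. By (4), $\psi(f)=\psi(\tilde f)$, and likewise for $g$. Lemma 4 shows that, at $(\bar y,\bar Y)$,

$$\langle f,g\rangle=\tilde f(\bar y)\tilde g(\bar y)+\psi(\tilde f)^T\psi(\tilde g)/D\ge0 .$$

Hence $(\bar y,\bar Y)\in\mathcal Y(P)$. Since $b_0=0$ and $BQ$ is an $r\times r$ matrix, Lemma 5 gives

$$U(P)^2\ge\mathrm{Tr}(QQ^T\bar Y)\ge\frac{\|BQ\|_F^2}D\ge\frac{(\mathrm{Tr}\,BQ)^2}{rD}\ge\frac{n^2}{16rD}.$$

Combining this with $v(1)\le n\gamma/\sqrt r$ completes the proof. $\square$

### Proof of Theorem 2

Take $k=\lceil8\log(2N)\rceil$. In part (ii), constants may depend on $q$.

Suppose first that Assumption 2 fails. Since $n\ge r$, either $r$ is bounded by a constant or $k>r/(4096\log r)$. In both cases, the expression in parentheses in the theorem is bounded by a constant. The claim then follows from $U(T)\ge v(1)$ by taking $c_0$ or $c_q$ small enough.

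Otherwise Theorem 1 applies, with $\Lambda=O(\log r)$. In part (i),

$$\gamma^4=O(\log^2r),\qquad D^2=O\big((\log^2r+k)\log^3r\,/\,r\big).$$

In part (ii),

$$\gamma^4=O(r^{2/q}),\qquad D^2=O\big((\log r+k)\log^3r\,/\,r\big).$$

Substituting into $(U(T)/v(1))^4\ge1/(256\gamma^4D^2)$ proves both bounds. $\square$

### Proof of Lemma 6

Let $f_1,\dots,f_M$ be the $m+n$ slack functions of $\mathcal C$ together with the constant $1$. For $\xi\in\{\pm1\}^r$, the affine function $\sqrt r\,\tau+\xi^Tz$ lies between $0$ and $2\sqrt r\,\tau$ on $\mathcal C$. By Farkas' lemma,

$$\sqrt r\,\tau+\xi^Tz=\sum_i\lambda_i(\xi)f_i,\qquad\lambda_i(\xi)\ge0 .$$

Multiplying by $\xi$ and averaging over uniform $\xi$ gives $z=\sum_if_iw_i$, where $w_i=\mathbb E[\lambda_i(\xi)\xi]$. Write $w_i=\|w_i\|u_i$ with $u_i$ a unit vector, and put $\ell_i=\|w_i\|f_i$. On $\mathcal C$,

$$\sum_i\ell_i=\mathbb E\sum_i\lambda_i(\xi)f_i\,\xi^Tu_i\le2\sqrt r\,\tau\ \mathbb E\max\{0,\xi^Tu_1,\dots,\xi^Tu_M\}\le2\sqrt r\,\tau\sqrt{2\log(M+1)}.$$

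The last step is the standard bound on the maximum of $M+1$ subgaussian variables of parameter one. The right side equals $R\tau$. $\square$

### Proof of Theorem 3

A call with $j<K$ creates one leaf and makes $M$ further calls. Hence there are at most $(M+1)^K$ leaves.

We claim that in every call,

$$\|z-\tau w\|^2\le(1-j\theta^2)\tau^2\quad\text{on } P. \tag{6}$$

This holds at the root. Where $g_i\le0$, we have $u_i^T(z-\tau w)\ge\theta\tau$. Since $\tau\ge0$, it follows that

$$\|z-\tau(w+\theta u_i)\|^2\le\|z-\tau w\|^2-\theta^2\tau^2,$$

which proves (6) by induction.

Consider a leaf, with the vector $w$ of the call that declared it. All the $g_i$ are nonnegative on it. For $j<K$ this holds by construction. For $j=K$ it follows from (6), because $1-K\theta^2=\theta^2$.

We also have $w^Tz\le2\tau$ on the leaf. At a point with $\tau>0$, (6) and $\|z\|\le\tau$ give $\|w\|\le2$. At a point with $\tau=0$, we have $z=0$.

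Using $z=\sum_i\ell_iu_i$ and $\rho^2=2+\theta R$, we obtain the polynomial identity

$$\rho^2\tau^2-\|z\|^2=\sum_i\ell_ig_i+\theta\tau\Big(R\tau-\sum_i\ell_i\Big)+\tau\,(2\tau-w^Tz).$$

Every term on the right is a product of two affine functions that are nonnegative on the leaf. So each $(y,Y)$ in the leaf's relaxation satisfies

$$v(\rho)^2-2v(\rho)\,b_0^Ty+b_0^TYb_0-\mathrm{Tr}(QQ^TY)\ge0 .$$

Equivalently, the radicand in (2) is at most $(v(\rho)-b_0^Ty)^2$. Since $v(\rho)-b_0^Ty=\rho\tau(y)\ge0$, the objective in (2) is at most $v(\rho)$.

For the last statement, take $K=\lfloor\log N/\log(M+1)\rfloor$. Then $K+1\ge\log(2N)/(2\log(M+1))$, so $\theta R\le4\log(M+1)\sqrt{r/\log2N}$. $\square$

### Proof of Corollary 1

SCOBB branches on the coordinates $z_i=q_i^Ty$, where $q_i$ is the $i$-th column of $Q$. For $b_0=0$, its relaxation on a box maximizes $(\sum_i\hat s_i)^{1/2}$, where $\hat s_i$ lies between $z_i^2$ and the secant of $z_i^2$ on the box.

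Let $P$ be the corresponding polytope. Any $(y,Y)\in\mathcal Y(P)$ gives a feasible point of this relaxation with the same objective value, by setting $\hat s_i=q_i^TYq_i$. So the SCOBB node bound is at least $U(P)$.

At termination, every leaf has a bound of at most the incumbent value plus $\epsilon$. Hence $U(T)\le v(1)+\epsilon\le\rho v(1)$. The same holds for each of the listed variants. Rearranging Theorem 2(i) gives the result. $\square$

### Proof of Corollary 2

Below each leaf, branch on all the hyperplanes $p^Ty=\eta$ used on its path. The new tree has at most $2^SN$ leaves. Let $P'$ be a new leaf. We show, by induction in the order of generation, that $\mathcal Y(P')$ satisfies all cuts on the path above it.

When a cut is generated, the current relaxation contains $\mathcal Y(P')$ by the induction hypothesis. In particular, it contains $(y,yy^T)$ for every $y\in P'$. So the computed range $[\eta_l,\eta_u]$ of $p^Ty$ is valid on $P'$.

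The polytope $P'$ lies on one side of the hyperplane, say $p^Ty\le\eta$. The constraint $\langle p^Ty-\eta_l,\ \eta-p^Ty\rangle\ge0$ of $\mathcal Y(P')$ is exactly the secant inequality for that side. Thus $\mathcal Y(P')$ lies in one part of the disjunction and satisfies the cut.

The bound with cuts is therefore at least the bound of the new tree, to which Theorem 2(i) applies. $\square$

## References

Anari, N., V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. 2022. Entropic independence: Optimal mixing of down-up random walks. *Proc. STOC*.

Anstreicher, K. 2009. Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. *J. Glob. Optim.* **43**.

Austin, T. 2020. Multi-variate correlation and mixtures of product measures. *Kybernetika* **56**.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Program.* **99**.

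Bertsimas, D., R. Cory-Wright, S. Lo, J. Pauphilet. 2023. Disjunctive branch-and-bound for certifiably optimal low-rank matrix completion. arXiv:2305.12292.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.* **134**.

Dadush, D., S. Tiwari. 2020. On the complexity of branching proofs. *Proc. CCC*.

Dey, S. S., Y. Dubey, M. Molinaro. 2023. Lower bounds on the size of general branch-and-bound trees. *Math. Program.* **198**.

Ding, Y., D. Kunisky, A. S. Wein, A. S. Bandeira. 2021. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Inform. Theory* **67**.

Eisenberg, L., T. Noe. 2001. Systemic risk in financial systems. *Manag. Sci.* **47**.

Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176**.

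Gläser, M., M. E. Pfetsch. 2024. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *Proc. SODA*.

Gorissen, B. L., D. den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* **227**.

Juditsky, A., A. Nemirovski. 2011. On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization. *Math. Program.* **127**.

Knauer, C., S. König, D. Werner. 2015. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.* **53**.

Krauthgamer, R., B. Nadler, D. Vilenchik. 2015. Do semidefinite relaxations solve sparse PCA up to the information limit? *Ann. Statist.* **43**.

Lidl, R., H. Niederreiter. 1997. *Finite Fields*, 2nd ed. Cambridge University Press.

Lovász, L., M. Simonovits. 1993. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**.

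Luo, H., X. Ding, J. Peng, R. Jiang, D. Li. 2021. Complexity results and effective algorithms for worst-case linear optimization under uncertainties. *INFORMS J. Comput.* **33**.

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. *Proc. Sympos. Math. Theory of Automata*.

Peng, J., T. Zhu. 2015. A nonlinear semidefinite optimization relaxation for the worst-case linear optimization under uncertainties. *Math. Program.* **152**.

Pitassi, T., N. Segerlind. 2012. Exponential lower bounds and integrality gaps for tree-like Lovász–Schrijver procedures. *SIAM J. Comput.* **41**.

Saxena, A., P. Bonami, J. Lee. 2010. Convex relaxations of non-convex mixed integer quadratically constrained programs: Extended formulations. *Math. Program.* **124**.
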